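# Sharp Limits on Undoing Target Noise in Batch Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise of variance about $n$ to the targets of a batch of size $n$ makes the covariance of batch gradients reveal the Hessian. Near the optimum, it also multiplies the variance of the mean gradient by about $n$. Jamshidi, Haitsiukevich and Puolamäki (2026) ask whether this variance can be largely removed afterwards. We show that it cannot, even by a learner that has recorded every injected value.

In dimension $d$, once $n\ge Cd$, no estimator improves on the plain average of $k$ gradients by more than a factor $1+O(d/n+d/k)$. This holds separately for every centred sub-Gaussian feature distribution. The batch-size condition is sharp up to a constant: for random sign features with $n\le d/7$, we construct an estimator that cuts the asymptotic variance by a factor of order $\sqrt{n\log n}$. Finally, no centred feature distribution in any dimension allows a gain of larger order.

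## 1 Introduction

Random perturbations can expose curvature to a learner that sees only gradients. Jamshidi et al. (2026) show that, in linear regression, raising the variance of the target noise to the batch size aligns the gradient covariance with the Hessian. The price is a much noisier mean gradient. Their Section 8 and Appendix C.3 ask whether post-processing can remove the extra variance when each batch supplies a single gradient.

There is reason to hope so, because the noise is artificial and its values can be stored. We determine how much such a record is worth.

Let $y=x^\top w_0+\varepsilon$, where $x\sim\mathcal D_x$ has mean zero and covariance $\Sigma\succ0$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$. A batch consists of $n$ independent samples with design matrix $X$. Independent noise $\xi\sim\mathcal N(0,\tau^2I_n)$ is added to its targets. With $u=w-w_0$, the batch gradient at $w$ is
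$$
g=\frac1nX^\top(Xu-\varepsilon-\xi),\qquad \mathbb E g=\Sigma u .
$$
Write $s^2=\sigma^2+\tau^2$. The *calibrated* choice of Jamshidi et al. is $s^2=n$.

**Problem (Undoing the noise).** Given the pairs $(g^{(j)},\xi^{(j)})$ from $k$ independent batches, determine
$$
\mathcal R_k=\inf_{\widehat\mu}\ \sup_{\|u\|_\Sigma\le r}\ \mathbb E\|\widehat\mu-\Sigma u\|_2^2 .
$$

The supremum is over $u$ only, so the estimator may be tailored to $\mathcal D_x$, $\sigma$ and $\tau$. A lower bound must therefore rule out methods that exploit special features, such as discrete ones. Two observations guide the answer.

**Insight 1: The record acts only through symmetric functions.** The learner does not know which noise value multiplied which feature vector. There are at most $2^m$ independent symmetric Hermite polynomials of degree $m$, whatever $n$ and $d$ are. When $n\gg d$, the gradient is almost uncorrelated with all the non-constant ones.

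**Insight 2: Small batches expose irregularities in the record.** When $n\ll d$, a gradient can reveal the individual noisy residuals in unknown order. The recorded values occupy about $(\tau/\sigma)\sqrt{\log n}$ intervals of length $\sigma$. Their uneven spacing within each interval is worth about one clean sample.

**Our Contributions.** Take $s^2=n$, $\sigma=r=1$ and $k\ge d$. For sub-Gaussian features, averaging clean gradients gives error of order $\operatorname{tr}\Sigma/(nk)$. Averaging noisy gradients gives about $\operatorname{tr}\Sigma/k$. We prove the following.

| Features | Batch size | Optimal error $\mathcal R_k$ | Result |
|---|---|---|---|
| every sub-Gaussian law | $n\ge Cd$ | $\big(1+O(\tfrac dn+\tfrac dk)\big)\operatorname{tr}\Sigma/k$ | Theorem 4.1 |
| every law | any $n\ge2$ | $\gtrsim\operatorname{tr}\Sigma/(k\sqrt{n\log n})$ | Theorem 5.1 |
| random signs | $n\le d/7$ | $\asymp\operatorname{tr}\Sigma/(k\sqrt{n\log n})$ as $k\to\infty$ | Theorems 5.1, 5.2 |

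Thus a loss of order at least $\sqrt{n/\log n}$ always remains, and for large batches essentially the whole loss remains.

## 2 Related Work

**Curvature from perturbed gradients.** Random perturbations of back-propagation are an established way to estimate curvature (Martens et al., 2012; Wei et al., 2020). The closest work is Jamshidi et al. (2026), who bound the error of the plain average and pose our question. We know of no earlier bound for estimators that use the noise record.

**Shuffled data.** Regression with an unknown matching is studied by Pananjady et al. (2018) and Azadkia and Balabdaoui (2024). Elimelech and Huleihel (2023) connect Hermite expansions of permutation mixtures with integer partitions. Spectral product bounds for such mixtures appear in Paslev and Huleihel (2024) and Han and Niles-Weed (2024). We borrow both ideas. Our additional steps treat a $d$-dimensional projection of the mixture, bound the spectral product sharply, and pass to Fisher information.

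**Central limit theorems.** Reeves (2017) proves conditional central limit theorems for Gaussian projections in entropy and Wasserstein distance. Bobkov et al. (2014) study convergence in Fisher information for i.i.d. scalar sums. Here we need Fisher information in dimension proportional to $n$, for summands that may have no density. One step adapts the square-root inequality of Lions and Villani (1995) to Gaussian measure.

**Gradient inversion.** Recovering discrete vectors from a linear combination is a hidden subset sum problem (Nguyen and Stern, 1999), which Li et al. (2024) apply to gradients. Our decoding lemma is an elementary version of a theorem of Odlyzko (1988). Decoding alone leaves the target noise in place. Theorem 5.2 shows how much of it can then be removed.

## 3 Warm-up: The Hidden Assignment

Write $G=ng$ and $H=X^\top X$.

**Example 3.1.** A learner that knows $X$ and $\xi$ can add $X^\top\xi$ to $G$ and remove the injected noise. A learner that knows $X$ but not $\xi$ observes $G\sim\mathcal N(Hu,s^2H)$. Their Fisher information about $u$ is $n\Sigma/\sigma^2$ and $n\Sigma/s^2$ per batch, respectively.

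Our lower bounds concern a learner between these two. In addition to $(G,\xi)$, it receives all feature vectors of the batch in uniformly random order. Writing $X$ for the shuffled design, its observation is
$$
(X,\xi,G),\qquad G=X^\top(Xu-\varepsilon-\Pi\xi),\tag{1}
$$
where $\Pi$ is a uniform permutation matrix. By exchangeability, $X,\xi,\varepsilon,\Pi$ are independent. Let $\mathcal I(u)$ be the Fisher information matrix of (1).

**Lemma 3.2.** Suppose $\mathcal I(u)\preceq J\Sigma$ for all $u$. Then all estimators based on $k$ independent copies of (1) satisfy
$$
\sup_{\|u\|_\Sigma\le r}\mathbb E\|\widehat\mu-\Sigma u\|_2^2\ge\frac{\operatorname{tr}\Sigma}{kJ+\pi^2d/r^2},
\qquad
\sup_{\|u\|_\Sigma\le r}\mathbb E\|\widehat u-u\|_\Sigma^2\ge\frac{d}{kJ+\pi^2d/r^2}.
$$
In particular, the first bound applies to $\mathcal R_k$.

## 4 Averaging Is Optimal for Large Batches

**Theorem 4.1.** Suppose $\Sigma^{-1/2}x\in SG_d(K^2)$ and $s^2/\sigma^2\le n^A$. There is a constant $C=C(K,A)$ such that, if $n\ge Cd$, then for every $u$,
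$$
\mathcal I(u)\preceq\Big(1+\frac{Cd}{n}\Big)\frac n{s^2}\,\Sigma .
$$
Consequently, for all $k\ge1$ and $r>0$,
$$
\Big(1+\frac{Cd}n+\frac{\pi^2ds^2}{nkr^2}\Big)^{-1}
\le\frac{\mathcal R_k}{s^2\operatorname{tr}\Sigma/(nk)}
\le1+\frac{Cr^2}{s^2},
$$
and the plain average satisfies the upper bound.

To first order, the record adds nothing to the information of the second learner in Example 3.1. The proof expands the conditional density of the gradient in Hermite polynomials. Each degree contributes the trace of a matrix that has small norm because $n\gg d$ and small rank because of symmetry.

We note two points.

(i) The assumptions of Jamshidi et al. give $K^2=1/\lambda_{\min}(\Sigma)$. Their main theorem takes $n\gtrsim d^3/\epsilon^2$ and $k\gtrsim d/\epsilon^2$. In that regime, with $\sigma=r=1$, post-processing removes at most an $O(\epsilon^2)$ fraction of the error.

(ii) A statement about every feature law needs centred features and unobserved targets. An intercept coordinate can be corrected using $\sum_i\xi_i$. If the targets are observed exactly and $\mathcal D_x$ has finite support, then $G=X^\top Xw-X^\top(y+\xi)$ almost surely determines $X$, because $y+\xi$ has a density given $X$.

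## 5 Small Batches Allow Partial Recovery

### 5.1 A Limit in Every Dimension

**Theorem 5.1.** Let $\mathcal D_x$ be any centred law with covariance $\Sigma\succ0$. For $n\ge2$, $\tau\ge\sigma$ and every $u$,
$$
\mathcal I(u)\preceq J_*\Sigma,\qquad J_*=\frac n{\tau^2}+\frac{36\,\tau\sqrt{\log n}}{\sigma^3}.
$$
Hence $\mathcal R_k\ge\operatorname{tr}\Sigma/(kJ_*+\pi^2d/r^2)$.

Under calibration with $\sigma=1$, a batch of $n$ samples is therefore worth at most $O(\sqrt{n\log n})$ clean samples.

### 5.2 An Example Attaining the Limit

**Theorem 5.2.** Let $x$ be uniform on $\{\pm1\}^d$, and let $n_0\le n\le d/7$, where $n_0$ is an absolute constant. Fix $r>0$.

(a) If $n^{1/4}\le\tau/\sigma\le n^{3/4}$, then, for an absolute constant $C$,
$$
\limsup_{k\to\infty}k\mathcal R_k\le\frac{Cd\,\sigma^3}{\tau\sqrt{\log n}}.
$$

(b) With $n,d,\sigma$ fixed,
$$
\limsup_{\tau\to\infty}\ \limsup_{k\to\infty}k\mathcal R_k\le\frac{\sigma^2d}{n(1-2^{1-n})}.
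$$

These features lie in $SG_d(1)$ and have $\Sigma=I$. Part (a) thus shows that both the condition $n\gtrsim d$ in Theorem 4.1 and the second term in Theorem 5.1 are necessary. The estimators use only $(g^{(j)},\xi^{(j)})$. They need exact gradients and use exhaustive search, so we make no claim of computational efficiency.

The value of a batch is not monotone in the noise level. Take $\sigma=r=1$ and choose the better of (a) and the plain average. Together with Theorem 5.1, this shows that for $1\le\tau\le n^{3/4}$ a batch is asymptotically worth
$$
\Theta\big(n/\tau^2+\tau\sqrt{\log n}\big)
$$
clean samples. This falls from $n$ to order $n^{2/3}(\log n)^{1/3}$ and then rises. By (b), the value returns to essentially $n$ once the recorded values are far enough apart to be matched.

## 6 Application to Gradient-Only Training

Algorithm 1 of Jamshidi et al. draws the noise once and reuses the batches for many epochs. The extra gradients do not restore the lost accuracy.

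**Corollary 6.1.** Assume the setting of Theorem 4.1 with $s^2=n$. Let $\widehat w$ be computed from the noise record and any number of adaptively chosen gradients of the same $k$ noisy batch losses. Then
$$
\sup_{\|w_0-w\|_\Sigma\le r}\mathbb E\|\widehat w-w_0\|_\Sigma^2
\ge\frac dk\Big(1+\frac{Cd}n+\frac{\pi^2d}{kr^2}\Big)^{-1}.
$$

For comparison, least squares on the clean targets has excess risk of order $\sigma^2d/(nk)$. No preconditioner or stopping rule closes this gap.

Fisher information adds over batches. If batch $j$ has total noise variance $s_j^2\le n^A\sigma^2$, the total information is at most $(1+Cd/n)\sum_j(n/s_j^2)\Sigma$. Keeping a constant fraction of the clean information therefore requires $s_j^2=O(\sigma^2)$ on a constant fraction of the batches. That choice must be made before the gradients are computed.

## 7 Conclusion and Future Work

Calibrated Gaussian target noise cannot be largely undone from batch gradients and a noise record. Averaging is asymptotically optimal when $n\gg d$. Over all feature laws and dimensions, the best possible gain has order $\sqrt{n\log n}$.

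We have located the transition between these regimes only up to a constant factor in $n/d$. Its exact position remains open, as does the gain achievable efficiently from gradients of limited precision.

## A PRELIMINARIES

### A.1 Notation

We write $\|u\|_\Sigma^2=u^\top\Sigma u$. The condition $x\in SG_d(K^2)$ means $\mathbb Ee^{v^\top x}\le e^{K^2\|v\|_2^2/2}$ for all $v$. The singular values of a matrix $M$ are $\varsigma_1(M)\ge\varsigma_2(M)\ge\cdots$, and $\|M\|=\varsigma_1(M)$.

The standard Gaussian measure is $\gamma$, and $\phi$ is the standard normal density. Differential entropy is $h$ and mutual information is $\mathrm{MI}$, both with natural logarithms. Positive constants $c,C$ may change between lines. They depend on $K,A$ in Section B.2 and are absolute in Sections B.3 and B.4.

### A.2 Useful Prior Results

**Fact A.1 (van Trees; Gill and Levit, 1995).** Consider a regular scalar model with Fisher information at most $J$. Under the prior density $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$, every estimator has Bayes squared error at least $(J+\pi^2/b^2)^{-1}$.

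**Fact A.2 (Information inequalities; see Cover and Thomas, 2006).** Processing an observation cannot increase Fisher information. Let $W\in\mathbb R^n$ have finite second moment, and let $Z$ be an independent standard Gaussian vector. The trace $J(t)$ of the location Fisher information of $W+\sqrt tZ$ is non-increasing in $t$, and
$$
\frac{\mathrm d}{\mathrm dt}h(W+\sqrt tZ)=\frac{J(t)}2,\qquad
\mathrm{MI}(W;W+\sqrt tZ)\le\frac n2\log\Big(1+\frac{\mathbb E\|W\|_2^2}{nt}\Big).
$$

**Fact A.3 (Hermite polynomials; Janson, 1997, Chapters 3–4).** Let $(\mathrm{He}_\alpha)$ be the orthonormal Hermite basis of $L^2(\gamma)$. The $m$th chaos is the span of those with $|\alpha|=m$.

- If $Q$ has orthonormal columns, $\mathrm{He}_\alpha(Q^\top\cdot)$ lies in the $|\alpha|$th chaos.
- For $0\le\varrho\le1$, we have $\mathbb E\,\mathrm{He}_\alpha(\sqrt\varrho\,z+\sqrt{1-\varrho}\,Z)=\varrho^{|\alpha|/2}\mathrm{He}_\alpha(z)$.
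- Let $U,V$ be jointly Gaussian standard vectors with $\mathbb EUV^\top=R$. The matrix $(\mathbb E\,\mathrm{He}_\alpha(U)\mathrm{He}_\beta(V))_{|\alpha|=|\beta|=m}$ represents, in an orthonormal basis, the restriction $R^{\odot m}$ of $R^{\otimes m}$ to symmetric tensors.

**Fact A.4 (Payne and Weinberger, 1960; Ferone et al., 2012).** Let $\nu$ have a positive log-concave density on an interval of length $\ell$. If $f$ is smooth and $\int f\,d\nu=0$, then $\int(f')^2d\nu\ge(\pi/\ell)^2\int f^2d\nu$.

**Fact A.5 (Vershynin, 2018).** If $X$ has $n\ge C(K)d$ independent isotropic $SG_d(K^2)$ rows, then $\frac n2I\preceq X^\top X\preceq2nI$ with probability at least $1-2e^{-c(K)n}$. The unit ball of a normed space of dimension $D$ has a $1/4$-net of size at most $9^D$.

## B PROOFS

### B.1 Proof of Lemma 3.2

The law of $(X,\xi)$ does not depend on $u$. Given this pair, $G$ follows a location family of finite Gaussian mixtures on the row space of $X$. The model is therefore regular.

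Express $\theta=\Sigma^{1/2}u$ in an eigenbasis of $\Sigma$. Give its coordinates independent priors from Fact A.1 with $b=r/\sqrt d$, so that $\|u\|_\Sigma\le r$. Conditionally on the other coordinates, the information about $\theta_l$ is at most $kJ$. Its Bayes error is thus at least $(kJ+\pi^2d/r^2)^{-1}$.

Summing over $l$ gives the second bound. The first follows from $(\Sigma u)_l=\sqrt{\lambda_l(\Sigma)}\,\theta_l$. ∎

### B.2 Proof of Theorem 4.1

For the information bound, we may whiten the features and assume $\Sigma=I$. The case $\tau=0$ follows from Example 3.1, so let $\varrho=\tau^2/s^2\in(0,1)$ and $\zeta=\xi/\tau$.

First fix $X$ of rank $d$, and define
$$
Q=XH^{-1/2},\qquad R=Q^\top\Pi Q,\qquad Y=Q^\top(\varepsilon+\Pi\xi)/s .
$$
Then $\|R\|\le1$ and $G=Hu-sH^{1/2}Y$. Moreover,
$$
Y=\sqrt\varrho\,Q^\top\Pi\zeta+\sqrt{1-\varrho}\,Z
$$
for an independent standard Gaussian vector $Z$. Put
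$$
f_\alpha(\zeta)=\mathbb E_\Pi\mathrm{He}_\alpha(Q^\top\Pi\zeta),\qquad
a_m=\sum_{|\alpha|=m}\mathbb E_\zeta f_\alpha^2,\qquad
\Delta=\sum_{m\ge1}m^2\varrho^ma_m .
$$
We need three auxiliary lemmas.

**Lemma B.1.** Given $X$, the Fisher information of $(\xi,G)$ about $u$ is at most $(1+4\Delta)H/s^2$.

*Proof.* Let $L$ be the density of $Y$ given $\xi$, relative to $\gamma$. By Fact A.3, its Hermite coefficients are $\widehat L_\alpha=\varrho^{|\alpha|/2}f_\alpha(\zeta)$. Hence $D=\sum_\alpha|\alpha|^2\widehat L_\alpha^2$ satisfies $\mathbb E_\xi D=\Delta$.

The function $L$ is a finite positive combination of Gaussian functions, and $\nabla\log L$ grows at most linearly. The integrations by parts below therefore have no boundary terms.

Fix a unit direction. Since $D$ is unchanged by rotating the argument of $L$, we may take this to be the first coordinate. Write $\partial$ for its derivative and $q=(\partial L)^2/L$. Then
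$$
\int q^2d\gamma=-\int(\partial L)^3\,\partial(1/L)\,d\gamma
=\int q\,(3\partial^2L-y_1\partial L)\,d\gamma .
$$
In the Hermite basis, each of $L-1$, $\partial L$, $\partial^2L$ and $\partial^2L-y_1\partial L$ has squared $L^2(\gamma)$ norm at most $D$. Cauchy–Schwarz thus gives $\|q\|_{L^2(\gamma)}\le3\sqrt D$, and
$$
\int q\,d\gamma=\int(\partial L)^2d\gamma+\int q\,(1-L)\,d\gamma\le4D .
$$

The location information of $Y$ given $\xi$ in this direction is
$$
\int\Big(\frac{\partial L}L-y_1\Big)^2L\,d\gamma=\int q\,d\gamma+2-\int y_1^2L\,d\gamma .
$$
After averaging over $\xi$, the vector $Y$ is standard Gaussian, so the last integral has mean one. The mean location information is therefore at most $(1+4\Delta)I$. The claim follows because $-H^{-1/2}G/s=Y-H^{1/2}u/s$. ∎

**Lemma B.2.** We have $a_1=\|Q^\top\mathbf 1\|_2^2/n$. For every $m\ge1$,
$$
a_m\le2^m\,\mathbb E_\Pi\|R\|^m
\quad\text{and}\quad
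a_m\le\mathbb E_\Pi F_m,\qquad\text{where } F_m=\sum_{|\alpha|=m}\prod_{l=1}^d\varsigma_l(R)^{\alpha_l}.
$$

*Proof.* Let $B_m$ be the Gram matrix of $(f_\alpha)_{|\alpha|=m}$, so that $a_m=\operatorname{tr}B_m$. Averaging over permutations is an orthogonal projection. Hence
$$
\mathbb E_\zeta f_\alpha f_\beta=\mathbb E_\Pi\mathbb E_\zeta\,\mathrm{He}_\alpha(Q^\top\Pi\zeta)\mathrm{He}_\beta(Q^\top\zeta),
$$
and Fact A.3 gives $B_m=\mathbb E_\Pi R^{\odot m}$.

The formula for $a_1$ follows from $\mathbb E\Pi=\mathbf 1\mathbf 1^\top/n$. The second inequality holds because $F_m$ is the nuclear norm of $R^{\odot m}$.

Each $f_\alpha$ is a permutation-invariant element of the $m$th chaos on $\mathbb R^n$. That invariant subspace has one basis element for each partition of $m$ into at most $n$ parts. Thus $\operatorname{rank}B_m\le2^m$. Since $\|B_m\|\le\mathbb E_\Pi\|R\|^m$, the first inequality follows. ∎

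Now let $X$ be random. The factor $j$ in the next exponent lets us avoid a logarithm in the condition $n\ge Cd$.

**Lemma B.3.** Fix a permutation $\pi$ with $f$ fixed points, and put $M=\sum_ix_ix_{\pi(i)}^\top$. For $1\le j\le d$ and $t>0$,
$$
\mathbb P\big(\varsigma_j(M)\ge4K^2f+2t\big)\le\exp\Big(j\big[5d-c\min(t^2/n,t)\big]\Big).
$$

*Proof.* Let $W,W'\in\mathbb R^{d\times j}$ have operator norm at most one. For $0\le\theta\le1/(4K^2)$ and an independent $Z\sim\mathcal N(0,I_j)$,
$$
\mathbb Ee^{\theta\|W^\top x\|_2^2}
=\mathbb Ee^{\sqrt{2\theta}\,x^\top WZ}
\le(1-2\theta K^2)^{-j/2}\le e^{2\theta K^2j}.
$$
Set $T_i=\langle W^\top x_i,W'^\top x_{\pi(i)}\rangle$. If $\pi(i)=i$, the inequality $2\langle a,b\rangle\le\|a\|_2^2+\|b\|_2^2$ and Cauchy–Schwarz give $\mathbb Ee^{\theta T_i}\le e^{2\theta K^2j}$. Otherwise, conditioning on $x_i$ gives
$$
\mathbb Ee^{\theta T_i}\le\mathbb Ee^{\theta^2K^2\|W^\top x_i\|_2^2/2}\le e^{\theta^2K^4j}.
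$$

Colour the edges of the cycles of $\pi$ with three colours so that edges of the same colour are disjoint. The $T_i$ within one colour are independent. By Hölder's inequality, for $0\le\theta\le1/(12K^2)$,
$$
\mathbb E\exp\big(\theta\operatorname{tr}(W^\top MW')\big)\le\exp\big(2\theta K^2jf+3\theta^2K^4jn\big).
$$

The supremum of $\operatorname{tr}(W^\top MW')$ over $W,W'$ is at least $j\varsigma_j(M)$. By bilinearity, it is at most twice the maximum over two $1/4$-nets in operator norm. These nets give at most $81^{dj}$ pairs. A union bound and optimisation over $\theta$ finish the proof. ∎

**Proof of Theorem 4.1 (continued).** Let $\mathcal E=\{\frac n2I\preceq H\preceq2nI\}$. On this event, $\varsigma_j(R)\le2\varsigma_j(X^\top\Pi X)/n$.

For a uniform permutation, $\mathbb Ef^2=2$ and $\mathbb P(f\ge m)\le1/m!$. Integrating Lemma B.3 with $j=1$, and using $\mathbb E\|X^\top\mathbf 1\|_2^2=nd$, we obtain
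$$
\mathbb E[1_{\mathcal E}\|R\|^2]\le Cd/n,\qquad \mathbb E[1_{\mathcal E}a_1]\le2d/n.\tag{2}
$$

Let $N$ be the number of singular values of $R$ above $1/8$, and put $\eta=1/(128K^2)$. Apply Lemma B.3 with $t=n/64$. For $n\ge Cd$,
$$
\mathbb P(\mathcal E,\ f\le\eta n,\ N\ge j)\le e^{-cnj},\qquad
\mathbb P(f>\eta n)\le e^{-cn\log n}.\tag{3}
$$

By Lemma B.2, $\Delta\le a_1+\mathbb E_\Pi S$, where
$$
S=\sum_{m=2}^dm^22^m\|R\|^m+\sum_{m>d}m^2\varrho^mF_m .
$$

*Case $N=0$.* For $m>d$, we have $F_m\le\binom{m+d-1}m\|R\|^m\le4^m\|R\|^m$. Since $\|R\|\le1/8$, it follows that $S\le C\|R\|^2$.

*Case $N\ge1$.* Put $\Lambda=(1-\varrho)^{-1}=s^2/\sigma^2\le n^A$. Then
$$
\sum_{m\ge0}\varrho^mF_m=\prod_{l=1}^d\big(1-\varrho\,\varsigma_l(R)\big)^{-1}\le2^d\Lambda^N .
$$
Applying $(\varrho\,\partial_\varrho)^2$ to the product multiplies it by at most $d(d+1)\Lambda^2$. Hence $S\le3d^32^d\Lambda^{N+2}$. By (3),
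$$
\mathbb E[1_{\mathcal E}1_{N\ge1}S]
\le3d^32^d\Big(\sum_{j\ge1}n^{A(j+2)}e^{-cnj}+n^{A(d+2)}e^{-cn\log n}\Big)\le\frac1n,
$$
provided $n\ge Cd$ with $C$ large enough.

Together with (2), the two cases give $\mathbb E[1_{\mathcal E}\Delta]\le Cd/n$.

Outside $\mathcal E$, reveal $\Pi$ as well. The conditional information is then $H/\sigma^2$. Cauchy–Schwarz and Fact A.5 give $\mathbb E[1_{\mathcal E^c}H]\preceq Cne^{-cn}I$. Using Lemma B.1 on $\mathcal E$,
$$
\mathcal I(u)\preceq\frac n{s^2}\Big(1+8\,\mathbb E[1_{\mathcal E}\Delta]+C\Lambda e^{-cn}\Big)I
\preceq\frac n{s^2}\Big(1+\frac{Cd}n\Big)I .
$$
Undoing the whitening proves the information bound. Lemma 3.2 then gives the lower bound on $\mathcal R_k$.

Finally, the plain average has mean squared error
$$
\frac{s^2\operatorname{tr}\Sigma+\mathbb E[(x^\top u)^2\|x\|_2^2]-\|\Sigma u\|_2^2}{nk}
\le\frac{(s^2+Cr^2)\operatorname{tr}\Sigma}{nk},
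$$
because $\mathbb E(x^\top u)^2(x^\top v)^2\le C\|u\|_\Sigma^2\|v\|_\Sigma^2$ for all $u,v$. ∎

### B.3 Proof of Theorem 5.1

The main step is a mutual information bound that does not depend on $n$.

**Lemma B.4.** Let $\xi_1,\dots,\xi_n$ be i.i.d. from a law $\nu$ with positive log-concave density on an interval of length $\ell$. Let $V=\Pi\xi+Z$, where the uniform permutation $\Pi$ and $Z\sim\mathcal N(0,I_n)$ are independent of each other and of $\xi$. Then
$$
\mathrm{MI}(\xi;V)\le\log\frac{\sinh\ell}{\ell}\le\ell .
$$

*Proof.* Let $p=\nu*\phi$, and define $T:L^2(p)\to L^2(\nu)$ by $T\chi(a)=\mathbb E\chi(a+Z_1)$. Its kernel is $\kappa(a,b)=\phi(b-a)/p(b)$. It is Hilbert–Schmidt, since
$$
\iint\kappa(a,b)^2\,\nu(da)\,p(b)\,db\le\int\sup_{a\in\operatorname{supp}\nu}\phi(b-a)\,db<\infty .
$$
Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be its squared singular values.

Fix $j\ge1$ with $\lambda_j>0$, and split the interval into $j$ equal pieces. In the span of the first $j+1$ right singular functions, choose $\chi\ne0$ such that $f=T\chi$ has $\nu$-mean zero on every piece. The function $f$ is smooth, and $f'(a)=\mathbb E[Z_1\chi(a+Z_1)]$. Hence $f'(a)^2\le\operatorname{Var}\chi(a+Z_1)$. Applying Fact A.4 on each piece,
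$$
\Big(\frac{\pi j}\ell\Big)^2\|f\|_{L^2(\nu)}^2
\le\int(f')^2d\nu
\le\|\chi\|_{L^2(p)}^2-\|f\|_{L^2(\nu)}^2
\le(\lambda_j^{-1}-1)\|f\|_{L^2(\nu)}^2 .
$$
Thus $(1-\lambda_j)^{-1}\le1+\ell^2/(\pi j)^2$. This also holds when $\lambda_j=0$.

Relative to the product of its marginals, $(\xi,V)$ has density $\mathbb E_\pi\prod_i\kappa(\xi_{\pi(i)},V_i)$. This is the kernel of $T^{\otimes n}$ composed with symmetrisation. By Jensen's inequality, $e^{\mathrm{MI}(\xi;V)}$ is at most its squared Hilbert–Schmidt norm. That squared norm is
$$
\sum_{0\le j_1\le\dots\le j_n}\lambda_{j_1}\cdots\lambda_{j_n}
\le\prod_{j\ge1}\frac1{1-\lambda_j}
\le\prod_{j\ge1}\Big(1+\frac{\ell^2}{\pi^2j^2}\Big)=\frac{\sinh\ell}\ell .\qquad∎
$$

**Proof of Theorem 5.1.** Put $V_t=\Pi\xi+\sqrt tZ$. In (1), reveal the whole residual vector $Xu-V_{\sigma^2}$, which together with $X$ determines $G$.

Let $J(t)$ be the trace of the location information of $V_t$ given $\xi$, averaged over $\xi$. The rows of $X$ are independent and centred, so $\mathbb EX^\top BX=(\operatorname{tr}B)\Sigma$ for every fixed $B$. It follows that $\mathcal I(u)\preceq J(\sigma^2)\Sigma$.

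Write $V=V_{\sigma^2/2}$. Unconditionally, $V_t\sim\mathcal N(0,(\tau^2+t)I)$. Fact A.2 gives
$$
\begin{aligned}
\frac{\sigma^2}4J(\sigma^2)&\le h(V_{\sigma^2}\mid\xi)-h(V\mid\xi)\\
&\le h(V_{\sigma^2})-h(V)+\mathrm{MI}(\xi;V)\\
&\le\frac{n\sigma^2}{4\tau^2}+\mathrm{MI}(\xi;V).
\end{aligned}\tag{4}
$$

Let $\mathcal B=\{\|\xi\|_\infty\le\tau\sqrt{6\log n}\}$ and $\delta=\mathbb P(\mathcal B^c)\le n^{-2}$. Given $\mathcal B$, the coordinates of $\xi$ are independent truncated Gaussians. After rescaling, Lemma B.4 gives
$$
\mathrm{MI}(\xi;V\mid\mathcal B)\le(\tau/\sigma)\sqrt{48\log n}.
$$

On the complement, $\mathbb E[\|\xi\|_2^2\mid\mathcal B^c]\le n\tau^2/\delta$. Data processing, Fact A.2 and $\log(1+z)\le\sqrt z$ yield
$$
\delta\,\mathrm{MI}(\xi;V\mid\mathcal B^c)
\le\frac{n\delta}2\log\Big(1+\frac{2\tau^2}{\sigma^2\delta}\Big)\le\frac\tau\sigma .
$$

The indicator of $\mathcal B$ has entropy at most $\log2$. Therefore
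$$
\mathrm{MI}(\xi;V)\le\log2+\frac\tau\sigma\big(1+\sqrt{48\log n}\big)\le\frac{9\tau}\sigma\sqrt{\log n}.
$$
Substituting into (4) gives $J(\sigma^2)\le J_*$. Lemma 3.2 completes the proof. ∎

### B.4 Proof of Theorem 5.2

Rescale so that $\sigma=1$. Here $X$ is the unshuffled design and is not observed. Write $e=\varepsilon+\xi$ and $z=Xu-e$, so that $G=X^\top z$.

Let $\mathcal A$ be the event that $X$ has rank $n$ and the only sign vectors in its row space are $\pm x_1,\dots,\pm x_n$. Put $p=\mathbb P(\mathcal A)$.

**Lemma B.5.** We have $p\ge1-2^{1-n}$. Almost surely, $G$ determines whether $\mathcal A$ holds. On $\mathcal A$, it determines the pairs $(x_i,z_i)$ up to their order and one sign per pair.

*Proof.* A subspace of dimension $i$ contains at most $2^i$ sign vectors. Hence the matrix $X_1$ formed by the first $2n$ columns has rank $n$, except with probability at most $\sum_{i<n}2^{i-2n}\le2^{-n}$.

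Given such an $X_1$, at most $2^n$ vectors $a$ make $X_1^\top a$ a sign vector. Those with one nonzero entry correspond to $\pm x_i$. Suppose $a$ has at least two nonzero entries. Varying the two corresponding signs in a fresh column gives at least three distinct inner products with $a$. The inner product therefore lies in $\{\pm1\}$ with probability at most $3/4$. At least $5n$ columns remain, and $2^n(3/4)^{5n}\le2^{-n}$. This proves the bound on $p$.

Given $X$, the vector $G$ has a density on the row space of $X$. Only finitely many subspaces are spanned by sign vectors. Almost surely, the row space is thus the smallest of them that contains $G$.

The event $\mathcal A$ holds exactly when this space has dimension $n$ and contains $2n$ sign vectors. In that case, choose one vector from each opposite pair and expand $G$ in the resulting basis. ∎

**Lemma B.6.** Let $\psi=\psi_\xi$ be an odd function that depends measurably on $\xi$. Suppose $\psi,\psi',\psi''$ are bounded uniformly in $\xi$. Put
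$$
a=\mathbb E\sum_{i=1}^n\psi'(e_i),\qquad b=\mathbb E\sum_{i=1}^n\psi(e_i)^2 .
$$
If $a>0$, then $\limsup_kk\mathcal R_k\le db/(pa^2)$.

*Proof.* Since $\psi$ is odd, Lemma B.5 shows that
$$
\Psi(v)=1_{\mathcal A}\sum_ix_i\,\psi(x_i^\top v-z_i)
$$
is computable from $(G,\xi)$.

Changing the sign of a row or column of $X$ preserves $\mathcal A$. Hence $\mathbb E[1_{\mathcal A}x_i]=0$ and $\mathbb E[1_{\mathcal A}x_ix_j^\top]=p\,1_{i=j}I$. Also, $X$ is independent of $(e,\xi)$. Taylor's theorem therefore gives
$$
\mathbb E\Psi(u+\delta)=pa\,\delta+O(\|\delta\|_2^2),\qquad
\mathbb E\|\Psi(u+\delta)\|_2^2=pdb+O(\|\delta\|_2).
$$
In this proof, implied constants are independent of $k$ and uniform over $\|u\|_2\le r$.

Let $u_0$ be the average of the first $k_0=\lceil k^{2/3}\rceil$ gradients. Then $\mathbb E\|u_0-u\|_2^4=O(k_0^{-2})=o(1/k)$. Define
$$
\widehat u=u_0-\frac1{pa(k-k_0)}\sum_{j>k_0}\Psi^{(j)}(u_0).
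$$
Conditioning on $u_0$ and separating bias from variance,
$$
\mathbb E\|\widehat u-u\|_2^2\le o(1/k)+\frac{pdb+o(1)}{p^2a^2(k-k_0)} .
$$
Since $\Sigma=I$, this proves the claim. ∎

**Proof of (a).** Fix a smooth function $\omega\ge0$ supported in $[0,1]$ and not identically zero. For integers $1\le l\le L=\lfloor\frac\tau2\sqrt{\log n}\rfloor$, define
$$
\omega_l(t)=\omega(t-l)-\omega(-t-l),\qquad
\beta_l=\omega_l'*\phi,\qquad
m_l=\frac n\tau\phi(l/\tau).
$$
The functions $\omega_l$ are odd, and at most one is nonzero at any point.

The bound $\tau\le n^{3/4}$ gives $m_l\ge n^{1/8}/\sqrt{2\pi}\ge c$. The bound $\tau\ge n^{1/4}$ gives $l+1\le C\tau^2$. Consequently, on $[l-1,l+1]$, the densities of $\xi_i$ and $e_i$ are both within constant factors of $m_l/n$.

The function $\beta=\omega'*\phi$ is continuous. It is positive on $(-\infty,0]$, because
$$
\beta(t)=\int\omega(v)(v-t)\phi(t-v)\,dv .
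$$
Thus $\beta_l(t)=\beta(t-l)+\beta(-t-l)\ge c$ for $t\in[l-1,l]$. It follows that
$$
n\,\mathbb E\beta_l(\xi_1)^2\ge c\,m_l,\qquad
n\,\mathbb E\omega_l(e_1)^2\le Cm_l.\tag{5}
$$

Now set
$$
S_l=\sum_{i=1}^n\beta_l(\xi_i),\qquad \psi=\sum_{l=1}^L\frac{S_l}{m_l}\,\omega_l .
$$
This function satisfies the assumptions of Lemma B.6. By (5),
$$
\mathbb ES_l^2=n\,\mathbb E\beta_l(\xi_1)^2+n(n-1)\big(\mathbb E\beta_l(\xi_1)\big)^2\ge c\,m_l .
$$
Conditioning on $\xi$ gives $a=\sum_l\mathbb ES_l^2/m_l\ge cL$.

To bound $b$, write $S_l=\beta_l(\xi_1)+S_l'$. The first term is bounded. The second is independent of $e_1$, and the formula above shows that $\mathbb ES_l'^2\le\mathbb ES_l^2$. Using (5) and $\mathbb ES_l^2\ge c$,
$$
b=\sum_l\frac{n\,\mathbb E[S_l^2\,\omega_l(e_1)^2]}{m_l^2}
\le C\sum_l\frac{1+\mathbb ES_l^2}{m_l}\le Ca .
$$
Hence $b/a^2\le C/L$. Lemma B.6 gives (a) after rescaling.

**Proof of (b).** Fix a smooth, odd, compactly supported function $\chi$, and put
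$$
\psi(t)=\sum_{i=1}^n\big[\chi(t-\xi_i)+\chi(t+\xi_i)\big].
$$
This function is odd. As $\tau\to\infty$, with probability tending to one, $\psi(e_i)=\chi(\varepsilon_i)$ and $\psi'(e_i)=\chi'(\varepsilon_i)$ for every $i$. By bounded convergence, $a\to n\,\mathbb E\chi'(\varepsilon_1)$ and $b\to n\,\mathbb E\chi(\varepsilon_1)^2$.

Smooth truncations of the identity make both expectations arbitrarily close to one. Lemmas B.5 and B.6 then give (b). ∎

### B.5 Proof of Corollary 6.1

The gradient of the same noisy batch at any point $w'$ is $(G+H(w'-w))/n$. Shuffling the rows does not change $H$, so this gradient is computable from (1). Thus $w-\widehat w$ is an estimator of $u$ based on $k$ copies of (1). Theorem 4.1 and the second bound of Lemma 3.2 give the result. ∎
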